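\documentclass[preprint,12pt,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\QQ}{\mathsf Q}
\newcommand{\HH}{\mathcal H}
\newcommand{\MM}{\mathcal M}
\newcommand{\RR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}

\begin{document}
\begin{frontmatter}
\title{Sharp Tracking Rates for Score-Product Gain Learning\\ under Structural Breaks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An accelerated score-driven filter obtains its gain by passing a discounted sum
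of products of consecutive scores through a link. We determine, up to
logarithmic factors, how well such a filter can track a moving level. In the
Gaussian local-level model, with breaks of size $\delta$ at least $n$ periods
apart, the smallest worst-case predictive loss per regime is
$\min\{\delta\sqrt n,\ \delta^{-2}+n^{1/4}\}$. The discounted logistic recursion
attains this rate. The lower bound holds for every bounded non-decreasing link,
every learning rate, and every discount factor. Without discounting, the optimal
rate is $\delta\sqrt n$, which a constant gain already attains. For breaks of
fixed size, discounted gain learning therefore lowers the loss from $n^{1/2}$ to
$n^{1/4}$, and no choice of link lowers the exponent further. For levels of
bounded total variation over $T$ periods, the optimal loss of these filters is
$T^{3/7}$. This lies strictly between the rate $T^{1/2}$ of linear filters and
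the unrestricted rate $T^{1/3}$.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Score-driven filters~\cite{creal,harvey} move a time-varying parameter along the
scaled score of the predictive density. The coefficient on that score, the gain,
serves two conflicting purposes. It must be small to average noise within a
stable regime, and large to absorb a structural break. The accelerated (aGAS)
recursion of Blasques et al.~\cite{bgk} was designed to ease this conflict. It
raises the gain when consecutive scores agree in sign and lowers it when they
disagree. Related feedback has a long history in stochastic
approximation~\cite{kesten}, adaptive filtering~\cite{mathews,aboulnasr}, and
machine learning~\cite{baydin}.

Lillo et al.~\cite{llp} show that the aGAS recursion is discounted mirror descent
on a one-step predictive loss, in a geometry set by the link. Their regret bounds
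compare gains at the states visited by the learner, and they stress that complete
filters are not being compared. In those bounds, discounting contributes an extra
remainder. In their switching experiment, however, the discounted rules are the
ones that improve markedly on a constant gain.

This leaves three questions about the complete filter. Does gain learning improve
on the best constant gain by more than a constant factor? Is discounting needed
for the improvement? Could a different link do better still? We answer them in
the local-level model used for the switching experiments of~\cite{bgk,llp}. All
rates are up to logarithmic factors.
\begin{enumerate}
\item \emph{A polynomial improvement over every constant gain.} When breaks of
size $\delta$ are at least $n$ periods apart, the discounted logistic recursion
has loss $\min\{\delta\sqrt n,\delta^{-2}+n^{1/4}\}$ per regime. For fixed
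$\delta$ this is $n^{1/4}$, against $n^{1/2}$ for the best constant gain.
\item \emph{A matching lower bound over all links.} No bounded non-decreasing
link does better, whatever its learning rate, reference gain, and discount
factor. The link may be discontinuous and may be tailored to $n$ and $\delta$.
The filter need not be contractive.
\item \emph{The necessity of discounting.} Every undiscounted recursion has loss
at least $\delta\sqrt n$ per regime. Plain mirror descent on the gain thus has no
advantage in rate over a constant gain, in any link geometry.
\end{enumerate}

The closest work on score-driven filters gives error bounds and tracking risks
for fixed gains~\cite{donker,lp1}, or studies the gradient that drives the
gain~\cite{llp,lp2}. In particular, Livieri and Palmari~\cite{lp2} show that the
score product understates the exact policy gradient after a noiseless break. Chu
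et al.~\cite{chu} analyse the same feedback for a fixed deterministic objective.
To our knowledge, no tracking rate under noisy breaks was known for a complete
score-product filter. Our benchmarks come from nonparametric forecasting. On
levels of bounded total variation, linear filters have loss $T^{1/2}$, whereas
adaptively restarted averages attain the optimal $T^{1/3}$~\cite{dj,baby}. We
show that the exponent for score-product filters is exactly $3/7$.

Section~\ref{sec:setting} defines the tracking problem.
Section~\ref{sec:upper} gives the attainable rates and Section~\ref{sec:lower}
the lower bounds. Section~\ref{sec:minimax} combines them and relates them to the
published simulations. Section~\ref{sec:conclusion} concludes. All proofs are in
the appendix.

\section{A tracking problem for complete filters}\label{sec:setting}

Each filter generates its own states and scores, and is judged by the forecasts
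that it makes.

\paragraph{\textbf{Notation and conventions}}
We write $a\lesssim b$ when $a\le cb$ for a constant $c$ that does not depend on
$n$, $\delta$, $T$, or the tuning parameters, and $a\asymp b$ when also
$b\lesssim a$. The value of $c$ may change between occurrences. For a discount
factor $\rho\in[0,1]$, put $\kappa=1-\rho$ and
$\sigma=\kappa^{-1/2}\in[1,\infty]$, so that $\sigma^2$ is the memory length of
the gain recursion.

\subsection{Setting and assumptions}

The observations are $y_t=\mu_t+\eps_t$, $t=1,\ldots,T$, where $\mu$ is an
unknown deterministic level. Unless stated otherwise, the $\eps_t$ are
independent standard Gaussian variables. The working density is
$\mathcal N(\lambda_t,1)$, with score $e_t=y_t-\lambda_t$. The recursion
of~\cite{bgk,llp} is
\begin{equation}\label{eq:agas}
\lambda_{t+1}=\lambda_t+\alpha_te_t,\qquad \alpha_t=g(\vartheta_t),\qquad
\vartheta_t=(1-\rho)\bar\vartheta+\rho\vartheta_{t-1}+\eta e_te_{t-1},
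\end{equation}
where $g$ is the link and $\eta\ge0$ is the learning rate. It starts from
$\lambda_1=0$, $e_0=0$, and $\vartheta_0=\bar\vartheta$. As in those papers,
$\alpha_t$ reacts to the current observation. Writing
$\vartheta_t=\bar\vartheta+\eta x_t$ absorbs $g$, $\bar\vartheta$, and $\eta$
into one function.

\begin{definition}[Score-product rule]\label{def:rule}
Fix a constant $\alpha_H\ge1$. A score-product rule is a pair $(G,\rho)$, with
$G:\mathbb R\to[0,\alpha_H]$ non-decreasing and $\rho\in[0,1]$. It generates
\begin{equation}\label{eq:rule}
x_t=\rho x_{t-1}+e_te_{t-1},\qquad \alpha_t=G(x_t),\qquad
\lambda_{t+1}=\lambda_t+\alpha_te_t,
\end{equation}
from $x_0=e_0=\lambda_1=0$. The rule is undiscounted if $\rho=1$.
\end{definition}

This class contains the rules called MD-logit and DMD-logit in~\cite{llp}, their
cloglog and reverse-cloglog versions, and aGAS with a capped exponential link. A
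constant gain is an undiscounted rule with constant $G$.

\subsection{Tracking risk and classes of levels}

Let $b_t=\mu_t-\lambda_t$ be the tracking error. The Kullback--Leibler divergence
from the true density to the predictive density is $b_t^2/2$. For a class $\MM$
of levels, we therefore define the risk of a rule as
\[
\RR_T(\MM)=\sup_{\mu\in\MM}\sum_{t=1}^T\E[b_t^2].
\]
All levels satisfy $\mu_1=0$ and $|\mu_t|\le1$. Put $\dot\mu_t=\mu_t-\mu_{t-1}$,
and call $t$ a break if $\dot\mu_t\ne0$. We use three classes:
\begin{itemize}
\item $\MM(n)$ contains the levels whose breaks are at least $n$ periods apart;
\item $\MM(n,\delta)\subset\MM(n)$ requires $|\dot\mu_t|\in[\delta,2\delta]$ at
every break;
\item $\mathcal V$ contains the levels with $\sum_t|\dot\mu_t|\le1$.
\end{itemize}
Throughout, $T\ge10n$ and $n^{-1/2}\le\delta\le1/2$. The loss per regime is
$(n/T)\RR_T$, and its optimal order on $\MM(n,\delta)$ will be
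\begin{equation}\label{eq:psi}
\psi(n,\delta)=\min\{\delta\sqrt n,\ \delta^{-2}+n^{1/4}\}.
\end{equation}

Since $e_t=b_t+\eps_t$ and $b_t=b_{t-1}+\dot\mu_t-\alpha_{t-1}e_{t-1}$, the score
product satisfies
\begin{equation}\label{eq:product}
e_te_{t-1}=\eps_t\eps_{t-1}+b_{t-1}^2+b_{t-1}(\eps_t+\eps_{t-1})
+\dot\mu_te_{t-1}-\alpha_{t-1}e_{t-1}^2,\qquad t\ge2.
\end{equation}
A tracking error thus pushes the gain upwards through its square, against noise
of order one. Both the upper and the lower bounds start from this identity.

\section{Rates attained by discounted link recursions}\label{sec:upper}

The upper bounds use only the behaviour of the link near zero gain.

\begin{assumption}[Exponential lower tail]\label{ass:link}
The link $g:\mathbb R\to[0,1]$ is non-decreasing and is $C^2$ on a left
half-line. As $\vartheta\to-\infty$, $g(\vartheta)/\exp(\vartheta)\to1$ and
$|g'(\vartheta)|+|g''(\vartheta)|=O(\exp(\vartheta))$.
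\end{assumption}

The logistic and cloglog links on $[0,1]$ satisfy the assumption, as does
$\min\{\exp(\vartheta),1\}$.

\begin{theorem}[Attainable rates]\label{thm:upper}
Let Assumption~\ref{ass:link} hold. Let the $\eps_t$ be independent and centred,
with $\E[\exp(|\eps_t|/c_0)]\le2$. There are constants $c$ and $n_0$, depending
only on $g$ and $c_0$, such that for $n\ge n_0$ each of the following bounds is
attained by recursion~\eqref{eq:agas} for some $(\bar\vartheta,\eta,\rho)$:
\begin{itemize}
\item[(i)] $\RR_T(\MM(n,\delta))\le(\log T)^c\,(T/n)\,\psi(n,\delta)$;
\item[(ii)] $\RR_T(\MM(n))\le(\log T)^c\,(T/n)\,n^{1/3}$;
\item[(iii)] $\RR_T(\mathcal V)\le(\log T)^c\,T^{3/7}$.
\end{itemize}
\end{theorem}
\noindent See \ref{app:upper} for the proof.

The proof balances three costs. Let $a$ be the reference gain, and take $\eta$
slightly below $1/\sigma$, so that noise alone barely moves the gain. Averaging
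at gain $a$ costs $an$ per regime. A break with $\delta^2\sigma\gg1$ raises the
gain and is absorbed at cost $\sigma$. The gain then reverts over $\sigma^2$
periods and leaves a squared error of order $\sigma^{-2}$, which is removed only
at rate $a$. The total is
\[
an+\sigma+\frac1{a\sigma^2},\qquad\text{subject to }\sigma\gtrsim\delta^{-2}.
\]
Its minimum has order $\delta^{-2}+n^{1/4}$. For breaks of fixed size, the tuning
is $1-\rho=n^{-1/2}$, $\eta=n^{-1/4}$, and $a=n^{-3/4}$, up to logarithms.

\begin{remark}[Other observation densities]
Theorem~\ref{thm:upper} allows skewed and heteroskedastic noise. In a
one-parameter exponential family indexed by its mean, the inverse-Fisher-scaled
score is the sufficient statistic minus the state. After centring and rescaling,
the theorem therefore bounds the squared state error of the corresponding filters
for Poisson intensities, Gaussian variances, and exponential durations, when the
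gain is driven by products of scaled scores.
\end{remark}

\section{Limits of score-product feedback}\label{sec:lower}

The balance above concerns one family of links. A steeper link might detect
breaks sooner, or a specially shaped one might imitate the $1/t$ gain of a
restarted average. The main theorem shows that no such design changes the rate.

\begin{theorem}[Lower bound for all links]\label{thm:lower}
There are constants $c$ and $n_0$, depending only on $\alpha_H$, such that for
$n\ge n_0$ every score-product rule satisfies
\[
\RR_T(\MM(n,\delta))\ge(\log n)^{-c}\,\frac Tn\,\psi(n,\delta).
\]
\end{theorem}

\begin{theorem}[Lower bound without discounting]\label{thm:undiscounted}
There are constants $c$ and $n_0$, depending only on $\alpha_H$, such that for
$n\ge n_0$ every undiscounted score-product rule satisfies
\[
\RR_T(\MM(n,\delta))\ge(\log n)^{-c}\,\frac Tn\,\delta\sqrt n.
\]
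\end{theorem}
\noindent See \ref{app:lower} for both proofs.

The argument has three parts. First, an accurate filter has scores close to white
noise during a stable regime, so it must move very little when driven by white
noise. Second, by~\eqref{eq:product}, a small tracking error hardly raises $x_t$.
The filter then behaves as it does under white noise, and the error persists.
Third, such an error is unavoidable. Either the break is itself small, or the
filter absorbs it from too few observations to locate the new level precisely.

The main difficulty is that $\alpha_t$ depends on $e_t$ through an arbitrarily
steep function. The increments $\alpha_te_t$ are not martingale differences, even
under white noise. We pair each short block of scores with a twin block that
produces the same final $x_t$ and the opposite final score. Exchanging blocks
with their twins represents the filter's displacement as a sum with independent
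random signs, without any smoothness of the link.

\section{Minimax rates and relation to the switching benchmark}\label{sec:minimax}

\begin{corollary}[Optimal rates]\label{cor:table}
For large $n$ and $T$, and up to powers of $\log T$, the smallest risk within
each family of filters is as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Class & Constant gains & Undiscounted rules & All score-product rules\\
\midrule
$\MM(n,\delta)$ & $(T/n)\,\delta n^{1/2}$ & $(T/n)\,\delta n^{1/2}$ & $(T/n)\,\psi(n,\delta)$\\
$\MM(n)$ & $(T/n)\,n^{1/2}$ & $(T/n)\,n^{1/2}$ & $(T/n)\,n^{1/3}$\\
$\mathcal V$ & $T^{1/2}$ & $T^{1/2}$ & $T^{3/7}$\\
\bottomrule
\end{tabular}
\end{center}
Every link satisfying Assumption~\ref{ass:link} attains the last column.
\end{corollary}
\noindent See \ref{app:table} for the proof.

The first row has three phases. For $\delta\le n^{-1/6}$, gain learning does not
improve the rate. For $n^{-1/6}\le\delta\le n^{-1/8}$, the loss per regime is
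$\delta^{-2}$, so larger breaks are cheaper. For $\delta\ge n^{-1/8}$, the loss
is $n^{1/4}$ whatever the break size.

The switching experiment of~\cite[Section~6.4]{llp} shows the same qualitative
pattern. With regimes of $250$ periods and breaks of size $0.5$, the constant,
undiscounted logistic, and discounted logistic rules all have root mean squared
error $0.169$. With breaks of size $3$, the reported values are $0.424$, $0.412$,
and $0.320$. That experiment is too short to test the exponents.

The lower bounds are a property of the score-product recursion and do not apply
to all time-varying gains. The forecaster of Baby and Wang~\cite{baby} is a
restarted running mean, so it has the form $\lambda_{t+1}=\lambda_t+\alpha_te_t$
with $\alpha_t\in[0,1]$. Its loss on $\mathcal V$ is $T^{1/3}$, up to logarithms,
with high probability.

\section{Conclusion}\label{sec:conclusion}

Discounted score-product learning improves on every constant gain by a polynomial
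factor when breaks are rare and not too small. Discounting is necessary for this
improvement, and the logistic link is already optimal in rate. A better exponent
requires leaving the class of Definition~\ref{def:rule}, for example by changing
the feedback statistic.

The tuning in Theorem~\ref{thm:upper} depends on the class of levels, and we have
not optimised the powers of the logarithms. The lower bounds concern the Gaussian
local-level model. They do not cover recursions that feed a projection back into
the latent coordinate or that keep further state variables, such as the
eligibility traces of~\cite{lp2}. The rates of those filters remain open.

\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:upper}: attainable rates}\label{app:upper}

Split $b_t=u_t+m_t$, where $u_1=m_1=0$ and
\[
u_{t+1}=(1-\alpha_t)u_t+\dot\mu_{t+1},\qquad
m_{t+1}=(1-\alpha_t)m_t-\alpha_t\eps_t .
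\]
Since $\alpha_t\in[0,1]$, we have $|u_t|\le2$ and $|m_t|\le\max_i|\eps_i|$. Write
$V=\sum_t|\dot\mu_t|$.

For a constant gain $a$, we have $\E[m_t^2]\lesssim a$ and $\sum_t|u_t|\le V/a$.
On $\MM(n,\delta)$ with $an\ge1$, also $|u_t|\lesssim\delta$. The choices
$a=\delta/\sqrt n$, $a=n^{-1/2}$, and $a=T^{-1/2}$ give, respectively,
\begin{equation}\label{eq:constant}
\RR_T(\MM(n,\delta))\lesssim\frac Tn\,\delta\sqrt n,\qquad
\RR_T(\MM(n))\lesssim\frac Tn\sqrt n,\qquad
\RR_T(\mathcal V)\lesssim\sqrt T .
\end{equation}
These filters are the case $\eta=0$ of~\eqref{eq:agas}.

In the rest of this subsection, $L=(\log T)^2$ and
\begin{equation}\label{eq:tuning}
L^{18}\le\sigma\le T,\qquad \sigma^{-3}\le a\le\sigma^{-2},\qquad
\bar\vartheta=\log a,\qquad \eta=\sigma^{-1}L^{-12}.
\end{equation}
Let $\Omega$ be the event on which $\max_t|\eps_t|\le L$ and each of the $O(T^2)$
martingale sums used below satisfies
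\begin{equation}\label{eq:mart}
\Big|\sum_iw_i\xi_i\Big|\le L^3\Big(\sum_iw_i^2+T^{-20}\Big)^{1/2}.
\end{equation}
Here $w_i$ is predictable, and $\xi_i$ is either $\eps_i$ or $\eps_i^2-v_i$, with
$v_i=\E[\eps_i^2]$. Then $\PP(\Omega^c)\le T^{-10}$ for large $T$. To see this,
truncate $\eps_i$ at $L$, recentre $\xi_i$, and set the weights to zero after the
first $|\eps_i|>L$, which leaves them polynomially bounded. Apply the
Azuma--Hoeffding exponential supermartingale at each dyadic value of
$\sum w_i^2$ and take a union bound. By Cauchy--Schwarz, $\Omega^c$ contributes
at most one to the risk. On $\Omega$, we have $|b_t|\le2L$, $|e_t|\le3L$,
$\kappa|x_t|\le9L^2$, and $|x_t-x_{t-1}|\le18L^2$.

Define $z_1=0$, $z_{t+1}=\rho z_t+\eta u_t^2$, and $h_t=a\exp(z_t)$. The next
lemma shows that the gain follows $h_t$.

\begin{lemma}\label{lem:boot}
Suppose \eqref{eq:tuning} holds and $\mu$ has variation at most $2$ on any
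$\lceil\sigma^2\rceil$ consecutive dates. On $\Omega$, for large $T$ and all $t$,
\[
\text{(a) }\ h_t\le1/\sigma\ \text{ and }\ z_t\le L;\qquad
\text{(b) }\ m_t^2\le L^{10}(h_t+\kappa);\qquad
\text{(c) }\ h_t/2\le\alpha_t\le2h_t .
\]
Moreover, $\sum_th_t\le aT+\sigma V$, and the sum of $u_t^2$ over any
$\lceil\sigma^2\rceil$ consecutive dates is $O(\sigma L^{13})$.
\end{lemma}

\begin{proof}
Statements (a)--(c) hold at $t=1$. Assume that they hold before $t$.

\emph{Step 1: proof of (a).} By convexity of the exponential,
$h_{i+1}\le(\rho h_i+\kappa a)(1+2\eta u_i^2)$. Hence, for $i<t$,
\begin{equation}\label{eq:h}
h_{i+1}-a\le\rho(h_i-a)+8\eta\alpha_i|u_i|,\qquad
\alpha_i|u_i|\le|u_i|-|u_{i+1}|+|\dot\mu_{i+1}|.
\end{equation}
The sum of $\alpha_i|u_i|$ over $\lceil\sigma^2\rceil$ consecutive dates is
$O(1)$, and so is its discounted sum. Thus $h_t\le a+O(\eta)\le1/\sigma$ and
$z_t\le2\log\sigma\le L$.

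\emph{Step 2: proof of (b).} Let $s$ be the smallest date with
$\sum_{i=s}^{t-1}\alpha_i\le L$. Either $s=1$ or this sum exceeds $L-1$. The
weights $\prod_{i<j<t}(1-\alpha_j)$ lie in $[0,1]$ and increase with $i$, so
summation by parts gives
\begin{equation}\label{eq:abel}
|m_t|\le\max_{s\le j<t}\Big|\sum_{i=j}^{t-1}\alpha_i\eps_i\Big|+L\exp(1-L).
\end{equation}
By (a), $z$ falls by at most $\kappa L$ per period. So $h$ stays above $h_i/3$
for $\sigma^2/L$ periods after any date $i$. For $s\le i<t$, it follows that
either $h_i\le3h_t$ or $h_i\sigma^2/L\lesssim L$. Therefore
$\sum_{i=s}^{t-1}\alpha_i^2\lesssim L^3(h_t+\kappa)$. Assumption~\ref{ass:link}
gives $\alpha_i=G(\rho x_{i-1})\{1+O(\eta L^2)\}$, and $G(\rho x_{i-1})$ is
predictable. By \eqref{eq:mart} and \eqref{eq:abel},
$|m_t|\lesssim L^{9/2}(h_t+\kappa)^{1/2}+\eta L^4$, which proves (b).

\emph{Step 3: proof of (c).} Take the discounted sum of \eqref{eq:product}. The
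martingale terms $\eps_ie_{i-1}$ and $b_{i-1}\eps_{i-1}$ contribute
$O(\sigma L^4)$. The last two terms contribute $O(L)$ and $O(\sigma L^2)$. Hence
\[
\eta x_t=\eta\sum_{i<t}\rho^{t-1-i}(u_i+m_i)^2+O(L^{-8}).
\]
The terms $u_i^2$ give $z_t$. By (a) and (b), the terms $m_i^2$ give $O(L^{-2})$.
By Cauchy--Schwarz, the cross terms give $O(L^{-1/2})$. Thus
$\eta x_t=z_t+o(1)$, and (c) follows from Assumption~\ref{ass:link}.

Summing \eqref{eq:h} gives $\sum_t(h_t-a)\le8\eta\sigma^2V\le\sigma V$. Step 1
also applies at date $T+1$. The sum of $\eta u_t^2$ over
$\lceil\sigma^2\rceil$ consecutive dates is at most a constant times the next
value of $z$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We work on $\Omega$. A window means $\lceil\sigma^2\rceil$ consecutive dates.

\emph{Part (iii).} Take $\sigma=T^{2/7}$ and $a=\kappa$. Lemma~\ref{lem:boot}
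gives $\sum_tm_t^2\lesssim L^{10}(\kappa T+\sigma V)$ and
$|u_t|\le\sum_{i\le t}(1-\kappa/2)^{t-i}|\dot\mu_i|$. Partition time into
windows, and let $M_j$ be the maximum of $|u_t|$ on window $j$. Then
$\sum_jM_j\lesssim V$. Window $j$ contributes
\[
O\big(\min\{\sigma L^{13},\sigma^2M_j^2\}\big)=O\big(L^7\sigma^{3/2}M_j\big)
\]
to $\sum_tu_t^2$. The total loss is at most
$L^c(T\sigma^{-2}+\sigma^{3/2})=2L^cT^{3/7}$.

\emph{Part (ii).} If $n^{1/3}<L^{18}$, use \eqref{eq:constant}. Otherwise take
$\sigma=n^{1/3}$ and $a=\kappa$. Once $L$ windows have passed since the last
break, $|u_t|\le2\exp(-L/2)$. So each break contributes $O(\sigma L^{14})$ to
$\sum_tu_t^2$. The bound on $\sum_tm_t^2$ is as in part (iii), with
$V\lesssim T/n$.

\emph{Part (i).} Put $\sigma=\max\{n^{1/4},L^{18}\delta^{-2}\}$. If
$\sigma>n^{1/3}$, then $\delta\sqrt n\le L^{27}\psi(n,\delta)$, and
\eqref{eq:constant} suffices. Otherwise take $a=\sigma/n$, which satisfies
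\eqref{eq:tuning}.

We first show that, for each break $\tau$, $|u_t|\le2\exp(-cL^2)$ from date
$\tau+\sigma^2$ until the next break. By induction over the breaks,
$|u_\tau|\ge\delta/2$. Suppose that $h_t\le\kappa L^3$ for the next
$\lfloor\sigma^2/(4L^3)\rfloor$ dates. The gains at these dates sum to at most
$1/2$, so $|u_t|\ge\delta/4$ throughout. Then $z$ reaches a constant multiple of
$\eta\delta^2\sigma^2L^{-3}\ge L^3$, contrary to (a). Hence $h$ exceeds
$\kappa L^3$ at one of these dates. It stays above $\kappa L^3/3$ for a further
$\sigma^2/L$ dates, over which the gains sum to at least $cL^2$. This proves the
claim. Each break therefore contributes $O(\sigma L^{13})$ to $\sum_tu_t^2$.

Once $2\sigma^2L$ dates have passed in a regime, we have $z_t\le1$,
$\alpha_t\asymp a$, and $|b_t|\lesssim L^5\sqrt\kappa$. After a further $3L/a$
dates, these bounds hold on all of $[s-2,t]$ in \eqref{eq:abel}, because
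$t-s\le2L/a$. A second-order expansion gives
\begin{align*}
\alpha_i\eps_i={}&G(\rho x_{i-1})\eps_i
+G'(x_{i-2})\big\{e_{i-1}b_i\eps_i+e_{i-1}(\eps_i^2-v_i)+v_i\eps_{i-1}\big\}\\
&+G'(x_{i-2})v_ib_{i-1}+O(\alpha_i\eta^2L^5).
\end{align*}
The first line consists of martingale terms with weights $O(a)$. By
\eqref{eq:mart}, their sums in \eqref{eq:abel} are $O(L^{7/2}\sqrt a)$. The
second line sums to $O(\eta L^6\sqrt\kappa+\eta^2L^6)=O(\kappa)$, and
$\kappa\le\sqrt a$. Thus $m_t^2\lesssim L^7a$, except at $O(L/a)$ dates per
regime, where we use (b). The total loss is at most
\[
L^c\Big\{aT+\frac Tn\Big(\sigma+\frac\kappa a\Big)\Big\}\le3L^c\,\frac Tn\,\sigma,
\]
since $\kappa/a=n/\sigma^3\le\sigma$. Finally, $\sigma\le n^{1/3}$ implies
$\delta\sqrt n\ge n^{1/3}$, so $\sigma\le L^{18}\psi(n,\delta)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}: lower bounds}\label{app:lower}

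\subsubsection{Reduction to a single break}

In this subsection $L=\log n$. Put $\psi=\psi(n,\delta)$ for
Theorem~\ref{thm:lower} and $\psi=\delta\sqrt n$ for
Theorem~\ref{thm:undiscounted}. In both cases $1\le\psi\le\delta\sqrt n$. If the
theorem fails, there is a sequence of instances $(n,\delta,T,G,\rho)$ with
$n\to\infty$, and there are numbers $\Lambda=n^{o(1)}$ growing faster than every
power of $L$, such that
\[
\RR_T(\MM(n,\delta))\le\frac{T\psi}{40\,n\Lambda}.
\]
Limits are taken along this sequence, and we pass to subsequences when we
distinguish cases. A quantity is \emph{negligible} if it is $O(n^{-j})$ for every
$j$. An event is \emph{likely} if its probability tends to one. We write
$X\prec y$ if $X/(\Lambda^\theta y)\to0$ in probability for every $\theta>0$.
Powers of $L$ do not affect this relation.

Let $k=2\lceil L^2\rceil$. Let $H$ be the largest multiple of $8k$ not exceeding
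$n/\psi$, and put $N=H/k$ and $r=\psi/(n\Lambda)$. Then
\begin{equation}\label{eq:scales}
\sqrt n\le H\le n,\qquad rH\asymp\Lambda^{-1},\qquad r\le\delta^2/\Lambda,\qquad
\delta^2H\gtrsim\psi .
\end{equation}
Block $i$ consists of the dates $(i-1)k+1,\ldots,ik$. Fix the first date $\tau$
of some block, with $1<\tau\le3n$.

Divide the sample into $\lfloor T/(10n)\rfloor$ epochs of length $10n$. In each
epoch, independently, draw a candidate position uniformly from
$\{4n+1,\ldots,5n\}$, a size $D$ uniformly from $[\delta,2\delta]$, and a fair
coin. If the coin shows heads, the level jumps by $D$ at the candidate position,
upwards if it is non-positive and downwards otherwise. The resulting level lies
in $\MM(n,\delta)$.

Choose an epoch uniformly, and relabel time so that its candidate position is
date $\tau$. The variables $x_0$, $e_0$, $\lambda_1$, and $\mu_1$ are now random.
They are independent of the coin, of $D$, and of $(\eps_t)_{t\ge1}$. Let $\PP$ be
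the law given heads, and $\PP^0$ the law given tails. Under either law, the
expected loss in the epoch is at most $\psi/\Lambda$. Under $\PP^0$, the filter
path is independent of the candidate position. Therefore
\begin{equation}\label{eq:budget}
\E_{\PP}\sum_{t=0}^{4n}b_t^2\le\frac\psi\Lambda,\qquad
\E_{\PP^0}[b_t^2]\le r\quad(0\le t\le4n),\qquad
\E[\kappa|x_0|+e_0^2]\lesssim1 .
\end{equation}
The last bound uses $\kappa\sum_t\E|x_t|\le\sum_t\E[e_t^2]\le2T$ over the whole
sample. The two laws agree before date $\tau$.

Let $\QQ$ be the law with the same initial variables under which the scores
$e_1,e_2,\ldots$ are independent standard Gaussian variables, and $x$, $\alpha$,
and $\lambda$ follow \eqref{eq:rule}. Given the past, the likelihood ratio of
$\PP$ to $\QQ$ over a stretch of dates is
\begin{equation}\label{eq:lr}
\mathcal L=\exp\Big\{\sum_t(b_te_t-b_t^2/2)\Big\}.
\end{equation}

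We also use a standard form of Lenglart's domination principle~\cite{lenglart}.

\begin{lemma}\label{lem:comp}
Let $V_i\ge0$ be adapted to a filtration $(\mathcal F_i)$, and fix $m\ge1$. Then
$\sum_iV_i\to0$ in probability if and only if
$\sum_i\E[V_i\wedge1\mid\mathcal F_{i-m}]\to0$ in probability.
\end{lemma}

\begin{proof}
We may assume $V_i\le1$ and, by splitting into residue classes, $m=1$. Suppose
that one of the two sums tends to zero, and stop when it first exceeds one. The
stopped sum is at most two, so its expectation tends to zero. The other stopped
sum has the same expectation, and stopping occurs with vanishing probability.
\end{proof}

\subsubsection{Twin blocks}

Under $\QQ$, the pair $X_t=(x_t,e_t)$ is a Markov chain. Its transition kernel
commutes with the reflection $(x,e)\mapsto(x,-e)$.

\begin{lemma}\label{lem:forget}
Under $\QQ$, the following total-variation distances are negligible, uniformly in
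the starting states:
\begin{itemize}
\item[(i)] that between the law of $X_k$ and its reflection, from any start;
\item[(ii)] if $\rho<1$ and $w=k\lceil\sigma^2\rceil$, that between the laws of
$X_w$ from any two starts in $[-n,n]^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $X_0=(x,e)$ and $e_2=Z$, we have
\begin{equation}\label{eq:two}
x_2\sim\mathcal N\big(\rho^2x,(\rho e+Z)^2\big).
\end{equation}
Two Gaussian laws with the same mean overlap by at least the ratio of the smaller
to the larger standard deviation. Let $f$ be odd under the reflection. Pairing
$Z$ with $-Z$ gives
\[
|\E[f(X_2)\mid X_0=(x,e)]|\le\|f\|_\infty
\bigg(1-\E\frac{\big||\rho e|-|Z|\big|}{|\rho e|+|Z|}\bigg)\le(1-c)\|f\|_\infty .
\]
Indeed, the ratio is at least $1/3$ on $\{|Z|\ge2\}$ if $|\rho e|\le1$, and on
$\{|Z|\le1/2\}$ otherwise. The conditional expectation is again odd. Iterating
$k/2$ times proves (i).

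For (ii), use the same scores for both starts until date $w-2$. The two values of
$x_{w-2}$ then differ by at most $2n\rho^{w-3}(1+|e_1|)$, and
$\rho^{w-3}\le\exp(3-k)$. By \eqref{eq:two}, a difference $y$ in $x_{w-2}$ leads
to distance at most $\sup_v\E[1\wedge(|y|/|v+Z|)]\lesssim|y|^{1/2}$ at date $w$.
\end{proof}

Let $U_i$ be the vector of scores in block $i$. After observing it, draw a
\emph{twin} $U_i'$ from the $\QQ$-conditional law of a block that starts at
$X_{(i-1)k}$ and ends at the reflection of $X_{ik}$. This is well defined, since
the end state has an almost everywhere positive density by \eqref{eq:two}. We use
the same sampling rule under every law. Twins do not affect the filter. A prime
denotes a quantity computed from the twin, and $\HH_i$ is generated by the
initial variables, $D$, and the first $i$ blocks and twins.

With sums taken over block $i$, put
\[
F_i=\sum\alpha_te_t,\qquad F_i'=\sum\alpha_t'e_t',\qquad
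\zeta_i=\sum(\alpha_t|e_t|+\alpha_t'|e_t'|),
\]
and define
\[
\hat\lambda_i=\lambda_{(i-1)k+1}+\frac{F_i+F_i'}2,\qquad
Z_i=\hat\lambda_{i+1}-\hat\lambda_i=\frac{F_i-F_i'}2+\frac{F_{i+1}+F_{i+1}'}2 .
\]
Then $|Z_i|\le(\zeta_i+\zeta_{i+1})/2$. Also
$|\lambda_t-\hat\lambda_i|\le\zeta_i$ for $t$ in block $i$ and for $t=ik+1$.

The $i$th \emph{switch} is the map
\[
(U_i,U_i',U_{i+1},U_{i+1}')\longmapsto(U_i',U_i,-U_{i+1}',-U_{i+1}).
\]
It reflects $X_{ik}$ and leaves all other block end states unchanged. It changes
the sign of $Z_i$, and fixes every other $Z_j$ and every $\zeta_j$. By
Lemma~\ref{lem:forget}(i), a block and its twin are exchangeable under $\QQ$,
given the past, up to a negligible error in total variation. Together with
reflection symmetry, this shows that the $i$th switch preserves
$\QQ(\,\cdot\mid\HH_{i-1})$ up to a negligible error.

\begin{lemma}[The filter is slow under white noise]\label{lem:quiet}
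Under $\QQ$, $\sum_{i\le N}\zeta_i^2\prec\Lambda^{-1}$ and
$\sum_{i<N}Z_i^2\prec r$.
\end{lemma}

\begin{proof}
Under $\PP^0$, we have $\alpha_te_t=b_t-b_{t+1}$, so $\E[(\alpha_te_t)^2]\le4r$.
Hence $\sum_{t\le H}(\alpha_te_t)^2\prec\Lambda^{-1}$, the same sum over blocks
$1$ and $N$ is $\prec r$, and $(\lambda_{H+1}-\lambda_1)^2\prec r$. Up to date
$H$, the Kullback--Leibler divergence from $\PP^0$ to $\QQ$ is at most
$rH/2\to0$. By Pinsker's inequality, the three bounds also hold under $\QQ$.

The switches $1,3,\ldots,N-1$ turn every block into its twin, up to sign. So the
first two bounds hold for the twins as well. This proves the first claim, and
shows that $\zeta_1^2+\zeta_N^2\prec r$. Consequently
$(\sum_{i<N}Z_i)^2\prec r$. Applying a uniformly random set of switches gives
$(\sum_{i<N}\pm Z_i)^2\prec r$, with independent fair signs. By the
Paley--Zygmund inequality, this square is at least $\frac12\sum_iZ_i^2$ with
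conditional probability at least $1/12$. The second claim follows.
\end{proof}

\subsubsection{Persistence of a small tracking error}

Put
\[
B=\Lambda^{-9/10},\qquad A=B/H\asymp\Lambda^{1/10}r,\qquad
d_-=\Lambda^{-1/4}(\psi/H)^{1/2}\lesssim\Lambda^{-1/4}\delta .
\]
Under $\PP$, let $\beta_i=\mu_\tau-\hat\lambda_i$. Fix a block $p$ whose first
date lies in $[\tau,\tau+H/8]$. Let $q$ be the first $i>p$ with
$|\beta_i-\beta_p|>|\beta_p|/2$, or $p+N/8-1$ if that is smaller. Define the
event
\[
\mathcal E_p=\Big\{d_-\le|\beta_p|\le\Lambda^{-1/5},\quad
\sum_{i=p}^{q-1}Z_i^2\le A,\quad\sum_{i=p}^q\zeta_i^2\le B\Big\}.
\]

\begin{lemma}\label{lem:persist}
$\PP(\mathcal E_p)\to0$.
\end{lemma}

\begin{proof}
We show that on $\mathcal E_p$ the error persists, which \eqref{eq:budget}
forbids. Condition on $\HH_p$, with $d=|\beta_p|\in[d_-,\Lambda^{-1/5}]$. For
$p<i<p+N/8-1$, let
\[
\chi_i=\ind\Big\{q\ge i,\ \sum_{j=p}^{i-2}Z_j^2\le A,\
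\sum_{j=p}^{i-1}\zeta_j^2\le B\Big\},\qquad
E_i=\{Z_i^2\le A,\ \zeta_i^2\le B,\ \zeta_{i+1}^2\le B\}.
\]
Put $Y_i=\chi_i\ind_{E_i}Z_i$ and $\bar\zeta_i=\zeta_{i-1}+\zeta_i+\zeta_{i+1}$.
The indicator $\chi_i$ is $\HH_{i-1}$-measurable, and on every path
\begin{equation}\label{eq:sure}
\sum_iY_i^2\le3A,\qquad\sum_i\chi_i\ind_{E_i}\bar\zeta_i^2\le27B .
\end{equation}

The $i$th switch fixes $E_i$ and reverses $Z_i$, so $\E_\QQ[Y_i\mid\HH_{i-1}]$ is
negligible. When $\chi_i\ind_{E_i}=1$, we have
$|b_t|\le2d+\bar\zeta_i\le3\Lambda^{-1/5}$ throughout blocks $i$ and $i+1$. On
that event, the scores in these blocks are at most $2L$ in modulus, except with
negligible probability under both laws. The likelihood ratio \eqref{eq:lr} of the
two blocks then satisfies $|1-1/\mathcal L|\lesssim L^3(d+\bar\zeta_i)$.
Therefore, up to a negligible term,
\[
|\E_\PP[Y_i\mid\HH_{i-1}]|\lesssim
L^3\,\E_\PP\big[|Y_i|(d+\bar\zeta_i)\mid\HH_{i-1}\big].
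\]
The variables $Y_i-\E_\PP[Y_i\mid\HH_{i-1}]$ form two martingale difference
sequences, one for each parity of $i$. Doob's inequality, Cauchy--Schwarz, and
\eqref{eq:sure} give
\[
\E_\PP\Big[\max_j\Big|\sum_{i\le j}Y_i\Big|\;\Big|\;\HH_p\Big]
\lesssim\sqrt A+L^3\big(d\sqrt{NA}+\sqrt{AB}\big)=o(d),
\]
uniformly in $d$, because $NA\le B$ and $A\le\Lambda^{-2/5}d_-^2$.

On $\mathcal E_p$, we have $\beta_p-\beta_q=Z_p+\sum_{p<i<q}Y_i$ and
$|Z_p|\le\sqrt A$. So on $\mathcal E_p$, outside an event of vanishing
probability, $|\beta_q-\beta_p|\le d/2$. In that case $q=p+N/8-1$ and
$|\beta_i|\ge d/2$ for $p\le i\le q$. Hence
\[
\sum_{t\le4n}b_t^2\ge k\sum_{i=p}^q(\beta_i^2/2-\zeta_i^2)
\ge Hd_-^2/64-kB\gtrsim\Lambda^{-1/2}\psi .
\]
By \eqref{eq:budget} and Markov's inequality, this has vanishing probability.
\end{proof}

We next bound the twins under $\PP$. Suppose that $|b_t|\le\Lambda^{-1/5}$ on
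block $i$ and at the preceding date. Outside a negligible event, the scores at
these dates are at most $2L$ in modulus, and the likelihood ratio of the block is
at most two. Under $\QQ$, the twin is Gaussian up to a negligible error. Its
scores are therefore at most $L$ in modulus under $\PP$ as well, outside a
negligible event, and then $|x_t'-x_t|\le6kL^2\le L^5$. Thus it is likely that
all such blocks before date $4n$ satisfy
\begin{equation}\label{eq:twin}
\zeta_i^2\le9kL^2\sum_{t\text{ in block }i}G(x_t+L^5)^2 .
\end{equation}

\begin{lemma}[The gain must rise after the break]\label{lem:rise}
Let $\Gamma=\sum_{\tau\le t<\tau+H/8}G(x_t+L^5)^2$. Then
$\PP(\Gamma\le\Lambda^{1/20}r)\to0$.
\end{lemma}

\begin{proof}
Work on $\{\Gamma\le\Lambda^{1/20}r\}$, discarding events of vanishing
probability. By \eqref{eq:scales} and \eqref{eq:budget}, $|b_{\tau-1}|=o(\delta)$
and $|b_\tau|=D+o(\delta)$. The sum of $e_t^2$ over the dates in $\Gamma$ has
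expectation $O(H)$. By Cauchy--Schwarz, $\lambda$ moves by at most
$\Lambda^{-2/5}$ over these dates.

If $\delta\ge\Lambda^{-1/4}$, it follows that
$\sum_tb_t^2\gtrsim\delta^2H\gtrsim\psi$, which has vanishing probability. If
$\delta<\Lambda^{-1/4}$, then $|b_t|\le3\Lambda^{-1/4}$ throughout, and
\eqref{eq:twin} gives $\sum_i\zeta_i^2\le A$ over these blocks. Let $p$ be the
block starting at $\tau$. Since $\sqrt A=o(\delta)$, we have
$|\beta_p|\in[\delta/2,3\delta]$. So $\mathcal E_p$ holds, and
Lemma~\ref{lem:persist} applies.
\end{proof}

\subsubsection{Comparison with the white-noise recursion}

Put $s=\min\{\sigma,\sqrt H\}$ and $\Delta=s/L^3$. The next lemma shows that the
gain is still small at distance $\Delta$ above the white-noise path of $x$.

\begin{lemma}\label{lem:margin}
If $\sigma\ge\Lambda^{1/100}$, then under $\QQ$,
$\sum_{H/4<t\le3H/4}G(x_t+\Delta)^2\prec r$.
\end{lemma}

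\begin{proof}
Let $\ell=k^4$ and $R=2L^2\ell$. Both are bounded by powers of $L$, whereas
$\Delta$ exceeds every power of $L$. Call $x$ \emph{flat} if
$G(x+R)\le(1+1/\ell)G(x-R)$, and put $\varphi(x)=G(x)^2\ind\{x\text{ is flat}\}$.

\emph{Step 1: the gain is small at flat points.} It is likely that
$\kappa|x_0|\le L^2$ and that all scores and twin scores at dates $0,\ldots,H$
are at most $L$ in modulus. Then $\kappa|x_t|\le L^2$ throughout. On each stretch
$(j\ell,(j+1)\ell]$, both $x_t$ and $x_t'$ therefore stay within $R$ of
$x_{j\ell}$.

Suppose that $x_{j\ell}$ is flat, with $G(x_{j\ell})=\bar g$. On this stretch,
$\sum\alpha_te_t=\bar g\sum e_t+O(\bar gL)$ and $\zeta_i\lesssim\bar gkL$. Also
$|\sum\alpha_te_t|\le\sum|Z_i|+2\max\zeta_i$, where the sum of the $|Z_i|$ runs
over the fewer than $\ell/k$ block boundaries inside the stretch. If
$|\sum e_t|\ge\sqrt\ell$, it follows that $\sum|Z_i|\ge\bar g\sqrt\ell/2$, and so
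$\sum Z_i^2\ge\bar g^2$. The event $|\sum e_t|\ge\sqrt\ell$ has a fixed positive
probability given the past. Lemma~\ref{lem:quiet}, and Lemma~\ref{lem:comp} after
division by $\Lambda^\theta r$, now give
\begin{equation}\label{eq:flat}
\sum_{j:\,(j+1)\ell\le H}\varphi(x_{j\ell})\prec r .
\end{equation}

\emph{Step 2: few points are not flat.} The function $f=\log\max\{G,n^{-2}\}$ is
non-decreasing, with a range of length $O(L)$. Hence
$\int\{f(x+R)-f(x-R)\}\,\mathrm dx\lesssim RL$. The integrand is at least
$1/(2\ell)$ at every non-flat $x$ with $G(x-R)\ge n^{-2}$. So the non-flat points
with $G(x)\ge n^{-2}$ have Lebesgue measure $O(R\ell L)$.

\emph{Step 3: raising $x$ by a Gaussian shift.} Partition time into segments of
length $w=\ell\lfloor s^2/(8\ell)\rfloor\asymp s^2$. Then $w\le H/8$ and
$\rho^{2w}\ge3/4$. Fix a segment $I$ that meets $(H/4-\ell,3H/4]$. Condition on
the past before segment $I-1$, and on the even-dated scores in segments $I-1$ and
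$I$. For every odd date $u$ whose two neighbours lie in these segments, replace
$e_u$ by $e_u+\gamma(e_{u-1}+e_{u+1})$. Each score product contains exactly one
odd-dated score. At an even date $t$ in segment $I$, the replacement therefore
changes $x_t$ to $x_t+\gamma S_t$, where
\[
S_t=\sum_{u<t}\rho^{t-u-1}(\rho e_{u-1}+e_{u+1})(e_{u-1}+e_{u+1})
\]
and the sum runs over the shifted dates. It has at least $w/2-1$ terms. They are
one-dependent and sub-exponential, and each has mean at least $3/4$. By
Bernstein's inequality, outside a negligible event, $S_t\ge w/4$ for all these
$t$, and $\sum_u(e_{u-1}+e_{u+1})^2\lesssim w$.

Let $\gamma$ be uniform on $[\gamma_0,2\gamma_0]$, where
$\gamma_0=L^{-2}w^{-1/2}$. The shift has Euclidean norm $O(L^{-2})$. The shifted
Gaussian law is therefore at most twice the original law, up to negligible mass.
With sums over the multiples $t$ of $\ell$ in segment $I$, put
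\[
V_I(\gamma)=\sum\varphi(x_t+\gamma S_t),\qquad
W_I=\sum G(x_t+2\Delta)^2\,\ind\{G(x_t+2\Delta)\ge n^{-2}\}.
\]
We have $\gamma_0S_t\ge2\Delta$. So $x_t+\gamma S_t$ is uniform on an interval of
length at least $2\Delta$ to the right of $x_t+2\Delta$. By Step 2, for each
non-zero term of $W_I$, this point is flat with probability at least $3/4$. By
monotonicity and Markov's inequality, $V_I(\gamma)\ge W_I/2$ with probability at
least $1/2$ over $\gamma$. For every $y>0$, we conclude that, up to a negligible
term,
\[
\E_\QQ[(W_I/y)\wedge1\mid\text{past before }I-1]
\le8\,\E_\QQ[(V_I(0)/y)\wedge1\mid\text{past before }I-1].
\]
Take $y=\Lambda^\theta r$ and use Lemma~\ref{lem:comp} in both directions. Then
\eqref{eq:flat} gives $\sum_IW_I\prec r$. The terms omitted from the $W_I$ total
at most $n^{-3}\le r$. Finally, $x_t+\Delta\le x_{j\ell}+2\Delta$ for
$j\ell<t\le(j+1)\ell$ on the likely event of Step 1. Passing to all dates thus
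costs only a factor $\ell$.
\end{proof}

Under $\PP$, let $x^\circ$ be the recursion for $x$ started from $(x_0,e_0)$ and
driven by $\eps_1,\eps_2,\ldots$ in place of the scores. It has the law of $x$
under $\QQ$. Put $K_t=\sum_{u=1}^t\rho^{t-u}b_u^2$.

\begin{lemma}\label{lem:oneside}
Under $\PP$, it is likely that $x_t\le x_t^\circ+2K_{t-1}+L^3$ for all
$1\le t\le4n$.
\end{lemma}

\begin{proof}
Drop the last, non-positive term of \eqref{eq:product} and take discounted sums.
The terms $b_{u-1}^2$ give $K_{t-1}$. The initial term $b_1e_0$ and the break
term $\dot\mu_\tau e_{\tau-1}$ are bounded in probability. For fixed $t$, each of
$\sum_u\rho^{t-u}b_{u-1}\eps_u$ and $\sum_u\rho^{t-u}b_{u-1}\eps_{u-1}$ is a
conditionally Gaussian martingale with predictable variation at most $K_{t-1}$.
By the exponential martingale inequality, each exceeds $K_{t-1}/2+L^2$ with
probability at most $\exp(-L^2)$. A union bound over $t$ finishes the proof.
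\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:undiscounted}}

\begin{proof}
Here $\rho=1$. Take $\tau\in[2n,3n]$. After date $1$, the increments of $x^\circ$
are the stationary ergodic martingale differences $\eps_t\eps_{t-1}$, which have
unit variance. Their rescaled partial sums converge to Brownian
motion~\cite[Theorem~23.1]{billingsley}. So the event
\[
\max_{2n\le t\le4n}x_t^\circ\le\min_{1\le t\le n}x_t^\circ-\sqrt n
\]
has probability bounded away from zero. By \eqref{eq:budget},
$K_{4n}/\sqrt n\to0$ in probability. On the displayed event, outside a set of
vanishing probability, Lemma~\ref{lem:oneside} gives
$x_t+L^5\le\min_{1\le u\le n}x_u^\circ$ for $2n\le t\le4n$. Hence
$\Gamma\le\sum_{H/4<t\le3H/4}G(x_t^\circ)^2$. This sum is $\prec r$ by
Lemma~\ref{lem:margin}, which contradicts Lemma~\ref{lem:rise}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
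Take $\tau=H/2+1$. Since $\psi\le2n^{1/3}$, we have $\sqrt H\gtrsim\psi$.

\emph{Step 1: a date at which the error is small but not too small.} We claim
that there is a deterministic block $p$, with first date
$t_0\in[\tau,\tau+H/8]$, such that it is likely under $\PP$ that
\begin{equation}\label{eq:t0}
b_{t_0}^2+\kappa K_{t_0-1}\le\frac{\Lambda^{1/20}}\psi,\qquad
\max_{t_0-\Lambda\le t\le t_0}|b_t|\le\frac1\Lambda,\qquad
|\beta_p|\ge d_- .
\end{equation}
By Markov's inequality and $\Lambda=n^{o(1)}$, the first two bounds follow from
\begin{equation}\label{eq:select}
\E_\PP\Big[b_{t_0}^2+\kappa K_{t_0-1}
+\frac1\Lambda\sum_{t_0-\Lambda\le t\le t_0}b_t^2\Big]
\lesssim\min\{1/\psi,\ n^{-1/4}\}.
\end{equation}
If $\delta\le n^{-1/8}$, take $t_0=\tau$. The left side of \eqref{eq:select} is
then $O(\delta^2)$, and $\psi\le2\delta^{-2}$. If $\delta>n^{-1/8}$, then
$\psi\asymp n^{1/4}$ and $H\asymp n^{3/4}$. Sum the left side of
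\eqref{eq:select} over the first dates of the $\lceil\sqrt n\,\rceil$ blocks
beginning at $\tau$. By \eqref{eq:budget}, the sum is $O(\psi)$, so one of these
blocks satisfies \eqref{eq:select}.

For the third bound, note that $\hat\lambda_p$ uses only $M=t_0-\tau+k$
observations from the new regime, together with variables independent of $D$.
Given the old level, these observations have a sufficient statistic with law
$\mathcal N(D,1/M)$. Let $f_M$ be the $\mathcal N(0,1/M)$ density. Since $D$ is
uniform, any estimator is within $d_-$ of $D$ with probability at most
\[
\frac{2d_-}\delta\int\sup_{v\in[\delta,2\delta]}f_M(y-v)\,\mathrm dy
\le2d_-\big(\delta^{-1}+\sqrt M\big).
\]
We always have $d_-\lesssim\Lambda^{-1/4}\delta$. In the first case $M=k$. In the
second, $M\lesssim k\sqrt n$ and $d_-\asymp\Lambda^{-1/4}n^{-1/4}$. The
probability tends to zero in both cases, which proves \eqref{eq:t0}.

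We now obtain a contradiction for each range of the memory length.

\emph{Step 2: long memory, $\sigma\ge\max\{\Lambda^{1/100},\Lambda^{-1/2}\psi\}$.}
Here $\Delta\gtrsim\Lambda^{-1/2}\psi/L^3$, whereas
$\max_{t\le4n}K_t\prec\psi/\Lambda$. By Lemma~\ref{lem:oneside}, it is likely
that $x_t+L^5\le x_t^\circ+\Delta$ for all $t\le4n$. Lemma~\ref{lem:margin} gives
$\Gamma\prec r$, contrary to Lemma~\ref{lem:rise}.

\emph{Step 3: intermediate memory, $\Lambda^{1/100}\le\sigma<\Lambda^{-1/2}\psi$.}
Here $\Delta=\sigma/L^3$. Work on the likely event on which \eqref{eq:twin},
\eqref{eq:t0}, and Lemma~\ref{lem:oneside} hold, $\max_{t\le4n}|\eps_t|\le L$,
and
\[
\sum_{H/4<t\le3H/4}G(x_t^\circ+\Delta)^2\le\Lambda^{1/20}r .
\]
We show by induction that, from $t=t_0$ to the end of block $q$,
\begin{equation}\label{eq:induct}
|b_t|\le2|b_{t_0}|+4\sqrt A,\qquad x_t+L^5\le x_t^\circ+\Delta .
\end{equation}
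Suppose that \eqref{eq:induct} holds at the dates in $[t_0,t)$, and let $t$ lie
in block $i\le q$. By \eqref{eq:twin}, the completed blocks from $p$ onwards
satisfy $\sum_j\zeta_j^2\le A$. Within block $i$, $\lambda$ has moved by at most
$2L(k\Lambda^{1/20}r)^{1/2}\le\sqrt A$. If $i=p$, this gives the first bound. If
$i>p$, it follows from
\[
|b_t|\le|\beta_{i-1}|+2\sqrt A\le\tfrac32\big(|b_{t_0}|+\sqrt A\big)+2\sqrt A .
\]
Since $A\lesssim1/\psi$, we also have
\[
K_{t-1}\le K_{t_0-1}+\sigma^2\big(2|b_{t_0}|+4\sqrt A\big)^2
\lesssim\sigma^2\Lambda^{1/20}/\psi\le\sigma\Lambda^{-9/20}=o(\Delta).
\]
Lemma~\ref{lem:oneside} now gives the second bound. From \eqref{eq:twin} and
\eqref{eq:induct}, $\sum_{i=p}^{q-1}Z_i^2\le\sum_{i=p}^q\zeta_i^2\le A$. Also
$d_-\le|\beta_p|\le\Lambda^{-1}+\sqrt A$. So $\mathcal E_p$ is likely, contrary
to Lemma~\ref{lem:persist}.

\emph{Step 4: short memory, $\sigma<\Lambda^{1/100}$.} Partition time into
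segments of length $w=k\lceil\sigma^2\rceil\lesssim L^2\Lambda^{1/50}$, one of
which starts at $t_0$. For each segment $I$ that meets $[t_0,t_0+H/8)$, put
\[
V_I=\sum_{\text{blocks }i\text{ in }I}\big(Z_{i-1}^2/A+\zeta_i^2/B\big).
\]
This variable is determined by the state $X$ at the end of segment $I-2$ and by
the blocks and twins in segments $I-1$ and $I$. Condition on the past through
segment $I-3$. If the state at that date lies in $[-n,n]^2$,
Lemma~\ref{lem:forget}(ii) shows that the $\QQ$-conditional expectation of
$V_I\wedge1$ equals a deterministic number $\varpi$, up to a negligible error.
This number does not depend on $I$. Under $\QQ$, it is likely that all these
states lie in $[-n,n]^2$, and $\sum_IV_I\to0$ in probability by
Lemma~\ref{lem:quiet}. Lemma~\ref{lem:comp} therefore gives $\varpi H/w\to0$.

Define a law $\widetilde\PP$ in the same way as $\PP$, except that from date
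$t_0-2w$ onwards the score is $e_t=\tilde b_t+\eps_t$, where $\tilde b_t$ is
$b_t$ clipped to $[-\Lambda^{-1/5},\Lambda^{-1/5}]$. Under $\widetilde\PP$, it is
again likely that all states up to date $H$ lie in $[-n,n]^2$. Indeed,
$|x_t|\le|x_0|+\sigma^2\max_ue_u^2\prec\sigma^2n^{1/3}$ by \eqref{eq:budget}.
Since $wL\Lambda^{-1/5}\to0$, the likelihood ratio of $\widetilde\PP$ to $\QQ$
over segments $I-2$, $I-1$, and $I$ is at most two outside a negligible event.
The $\widetilde\PP$-conditional expectation of $V_I\wedge1$ is thus at most
$2\varpi$, up to a negligible error. By Lemma~\ref{lem:comp}, $\sum_IV_I\to0$ in
probability under $\widetilde\PP$.

Couple $\PP$ and $\widetilde\PP$ by using the same noise and the same auxiliary
randomness. The two processes agree until clipping first occurs. By \eqref{eq:t0}
and $2w\le\Lambda$, it is likely that there is no clipping up to $t_0$. In the
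clipped process, $\sum_IV_I\le1$ then implies
$|\beta_p|\le\Lambda^{-1}+\sqrt B$ and
\[
|b_t|\le\tfrac32|\beta_p|+2\sqrt B<\Lambda^{-1/5}
\]
until the end of block $q$. So it is likely that the processes agree through
block $q$, with $\sum_{i=p}^{q-1}Z_i^2\le A$ and $\sum_{i=p}^q\zeta_i^2\le B$.
Together with \eqref{eq:t0}, this makes $\mathcal E_p$ likely under $\PP$,
contrary to Lemma~\ref{lem:persist}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:minimax}: minimax rates}\label{app:table}

\begin{proof}[Proof of Corollary~\ref{cor:table}]
The upper bounds are \eqref{eq:constant} and Theorem~\ref{thm:upper}. Constant
gains are undiscounted rules, so Theorems~\ref{thm:lower}
and~\ref{thm:undiscounted} give the lower bounds in the first row.

For the second row, use $\MM(n,\delta)\subset\MM(n)$. Take $\delta=1/2$ in
Theorem~\ref{thm:undiscounted} and $\delta=n^{-1/6}$ in Theorem~\ref{thm:lower}.

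For the third row, $\MM(n,\delta)\subset\mathcal V$ whenever
$2\delta(T/n+1)\le1$. In Theorem~\ref{thm:undiscounted}, take
$n=\lfloor T/10\rfloor$ and $\delta=1/24$. In Theorem~\ref{thm:lower}, take
$n=\lceil(4T)^{6/7}\rceil$ and $\delta=n^{-1/6}$, for which
$(T/n)\psi(n,\delta)=Tn^{-2/3}\asymp T^{3/7}$.
\end{proof}

\end{document}
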